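# Fitting Capability of Curvilinear Distances: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvilinear Distance Metric Learning (CDML) compares two data points through arc lengths on learned polynomial curves. Its fitting capability theorem states that some choice of curves makes every dissimilar training pair more distant than every similar one, by any prescribed margin. The original proof treats labels induced by classes and relies on the asymptotics of an inverse Vandermonde matrix. We give a short proof that uses only Lagrange interpolation and continuity. We fix an interpolating curve and add a large multiple of the polynomial vanishing at its nodes. This one term controls the nearest points, the arc lengths, and the margin. The proof covers all non-contradictory pair labels in every dimension $d\ge 2$, and it needs only one curve for class labels. We also show that the statement fails for $d=1$.

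## 1 Introduction

Distance metric learning seeks a distance that is small on pairs labelled similar and large on pairs labelled dissimilar. A basic question about any such model is whether it can fit its training labels at all.

Linear models measure distance along straight lines. Chen, Luo, Yang, Gong, Li, and Huang [1] replaced these by polynomial curves, called *measurer lines*; see [2] for a survey of this and related models. Their fitting capability theorem [1, Theorem 2] answers the above question positively, and it is the result that we reprove. Their generalization bound and topological property are separate statements and play no role here.

The only earlier proof that we know is in Section A of the supplement to [1]. It assumes that the labels come from classes, interpolates the data class by class, and lets the gaps between the groups of nodes tend to infinity. Since the interpolant changes with the nodes, that proof needs a limit theorem for inverse Vandermonde matrices and an asymptotic comparison of arc lengths over moving intervals. It also classifies and removes repeated visits to data points, and finally duplicates the curve to reach the margin.

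We keep two ideas from that proof: grouping the nodes, and adding to one coordinate a polynomial that vanishes at the nodes. In [1, Eq. (A.16)], such a polynomial is a correction that removes repeated visits. Here we freeze the nodes and make it the *dominant* term. The interpolant then contributes only a bounded error, so its coefficients never have to be estimated.

For labels that do not come from classes, we add a counting argument, which is not new. It is Szpilrajn-Marczewski's representation of the vertices of a graph by their incident edges [3], with the sets padded to equal size. Hamming representations and sums of cuts are treated in [4, 5]. Related results realize prescribed short and long pairs in Euclidean space [6, 7, 8]. In those works the points may be placed freely, whereas in CDML they are given. Our proof invokes none of these results.

The contributions are as follows: **(I).** We prove the fitting capability theorem from one elementary lemma; **(II).** The proof applies to arbitrary non-contradictory pair labels, and for class labels it uses a single line; **(III).** We show that neither our condition on the labels nor the condition $d\ge2$ can be dropped.

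**Notations.** The finite set $\mathcal X$ of training pairs in $\mathbb R^d$ is divided into $\mathcal X_{\rm Similar}$ and $\mathcal X_{\rm Dissimilar}$. Pairs are unordered. Both parts are assumed nonempty, since otherwise there is nothing to prove. The set $V=\{v_0,\dots,v_{n-1}\}$ lists, without repetition, the origin $v_0=0$ and all points occurring in $\mathcal X$. The Euclidean norm is $\|\cdot\|$.

## 2 Curvilinear Distance

This section recalls the model of [1] and then describes the picture behind the proof.

### 2.1 The Model

A *measurer line* is a polynomial map $\theta:\mathbb R\to\mathbb R^d$ with $\theta(0)=0$. A tensor $\mathcal M\in\mathbb R^{m\times d\times c}$ stores the coefficients of $m$ measurer lines $\theta_1,\dots,\theta_m$ of degree at most $c$.

**Definition 1.** *For a nonzero line $\theta$, the calibration point $\mathcal T_\theta(x)$ is the least $t\in\mathbb R$ that minimizes $\|\theta(t)-x\|$.*

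**Definition 2.** *Write $\mathrm{Length}_\theta(T_1,T_2)=\big|\int_{T_1}^{T_2}\|\theta'(t)\|\,dt\big|$. The distances given by one line and by a tensor are*

$$
\mathrm{Dist}_\theta(x,\hat x)=\mathrm{Length}_\theta(0,1)\cdot \mathrm{Length}_\theta\big(\mathcal T_\theta(x),\mathcal T_\theta(\hat x)\big),
\qquad
\mathrm{Dist}_{\mathcal M}^2=\sum_{i=1}^m \mathrm{Dist}_{\theta_i}^2. \tag{1}
$$

*The zero line contributes $0$.*

This is the distance of [1, Eq. (8)], including its scale factors.

### 2.2 A Geometric Interpretation of the Proof

Take a polynomial curve that visits $v_j$ at time $\tau_j$, and let $q(t)=\prod_j(t-\tau_j)$. Add a large multiple of $q$ to one coordinate. The curve stays pinned at the data points and makes long excursions between them. Its arc lengths become nearly proportional to the total variation of $q$, which depends on the chosen times and not on the positions of the data. Points visited at almost the same time are therefore close along the curve, compared with points visited at well separated times.

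## 3 Theoretical Analysis

We now state the fitting theorem and examine its hypotheses. The proofs are in Appendices A and B.

### 3.1 Fitting Capability

Call the labels *consistent* if no pair is both similar and dissimilar, and no point is dissimilar to itself. Transitivity is not required. A special case is that of *class labels*, where the points are partitioned into classes and a training pair is similar exactly when its points share a class.

**Theorem 1** (cf. [1, Theorem 2]). *Let $d\ge2$ and let the labels be consistent. For every $\Delta_{\rm margin}>0$ there exist $m,c\in\mathbb N$ and $\mathcal M\in\mathbb R^{m\times d\times c}$ such that*

$$
\mathrm{Dist}_{\mathcal M}(\beta,\hat\beta)-\mathrm{Dist}_{\mathcal M}(\alpha,\hat\alpha)>\Delta_{\rm margin} \tag{2}
$$

*for all $(\alpha,\hat\alpha)\in\mathcal X_{\rm Similar}$ and $(\beta,\hat\beta)\in\mathcal X_{\rm Dissimilar}$. One can take $c=n$ and $m\le n(n-1)$. For class labels one can take $c=n$ and $m=1$.*

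In particular, the size of the tensor does not depend on the margin. The data need not be in general position, and they may include the origin.

### 3.2 Necessity of the Hypotheses

The statement in [1] does not list our two hypotheses, but its proof uses both. Eq. (A.9) there assumes class labels, and the root count after Eq. (A.14) uses the first $d-1$ coordinates. Without either hypothesis the statement is false.

**Theorem 2.** *Let $\Delta_{\rm margin}>0$.*

*1). If the labels are not consistent, then no tensor satisfies Eq. (2).*

*2). If $d=1$, the pair $(1,3)$ is similar, and the pair $(1,2)$ is dissimilar, then no tensor satisfies Eq. (2).*

Hence, for $d\ge 2$, the labels that CDML can fit are exactly the consistent ones. For $d=1$, fitting can fail even for class labels.

## 4 Conclusion

The fitting capability of CDML follows from adding a large multiple of the node polynomial to a fixed Lagrange interpolant. This removes the Vandermonde asymptotics and the duplication of lines from the original proof, and it also handles labels that do not come from classes. Like the original theorem, the result concerns the existence of a fitting tensor. It does not assert that a training algorithm finds one.

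## A Proof of Theorem 1 (Fitting Capability)

A dissimilar pair has two distinct points, so $n\ge2$. For any $\tau=(\tau_0,\dots,\tau_{n-1})\in\mathbb R^n$, with repeated entries allowed, put

$$
q_\tau(t)=\prod_{j=0}^{n-1}(t-\tau_j),\qquad
I_\tau=\int_0^1|q_\tau'(t)|\,dt,\qquad
r_{jk}(\tau)=\frac1{I_\tau}\left|\int_{\tau_j}^{\tau_k}|q_\tau'(t)|\,dt\right|. \tag{A.1}
$$

Since $q'_\tau$ is a nonzero polynomial, $I_\tau>0$. The function $r_{jk}$ is thus continuous on $\mathbb R^n$. It vanishes exactly when $\tau_j=\tau_k$, and it equals $1$ when $\{\tau_j,\tau_k\}=\{0,1\}$.

**Lemma 1.** *Let $d\ge2$, and let $\tau$ have distinct entries with $\tau_0=0$. There are measurer lines $\theta_a$ $(a>0)$ of degree $n$ such that, for all $j,k$,*

$$
\lim_{a\to\infty}a^{-2}\,\mathrm{Dist}_{\theta_a}(v_j,v_k)=r_{jk}(\tau). \tag{A.2}
$$

*Proof.* Let $\omega:\mathbb R\to\mathbb R^d$ be the Lagrange interpolant of degree less than $n$ with $\omega(\tau_j)=v_j$. As $v_0\ne v_1$, some coordinate $\omega_\ell$ is nonconstant. Since $d\geq 2$, we can take the unit vector $e$ of a different coordinate and set

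$$
\theta_a(t)=\omega(t)+\frac{a}{I_\tau}\,q_\tau(t)\,e. \tag{A.3}
$$

Then $\theta_a(\tau_j)=v_j$ for all $j$, and in particular $\theta_a(0)=0$.

If $\theta_a(t)\in V$, then $\omega_\ell(t)$ is the $\ell$-th coordinate of a point of $V$. This confines $t$ to a finite set $Z$ that does not depend on $a$. At each $t\in Z$ other than the nodes $\tau_j$, we have $q_\tau(t)\neq0$, so $\|\theta_a(t)\|\to\infty$. Hence, for large $a$, the line meets $V$ only at the nodes, and $\mathcal T_{\theta_a}(v_j)=\tau_j$ for all $j$.

Finally, $\|\theta_a'\|/a\to|q_\tau'|/I_\tau$ uniformly on bounded intervals. Therefore

$$
a^{-1}\mathrm{Length}_{\theta_a}(0,1)\to1,\qquad
a^{-1}\mathrm{Length}_{\theta_a}(\tau_j,\tau_k)\to r_{jk}(\tau).
$$

Multiplying these limits gives Eq. (A.2). □

**Theorem 1** (restated). *For $d\ge2$, consistent labels, and any $\Delta_{\rm margin}>0$, some tensor with $c=n$ and $m\le n(n-1)$ satisfies Eq. (2). For class labels, $m=1$ suffices.*

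*Proof.* We first choose rows $b_1,\dots,b_m\in\mathbb Z^n$, each with zeroth entry $0$, such that

$$
S_{jk}=\sum_{i=1}^m r_{jk}(b_i)^2 \tag{A.4}
$$

is strictly larger on every dissimilar pair $(v_j,v_k)$ than on every similar pair.

*(Class labels).* Put the origin in any class if it has none, and number the classes so that its class is $0$. Take one row, whose $j$-th entry is the class number of $v_j$. Then $S_{jk}$ is zero on similar pairs and positive on dissimilar pairs.

*(General labels).* For each $j<k$, take the indicator row of $\{j,k\}$ if $(v_j,v_k)$ is similar, and the two indicator rows of $\{j\}$ and $\{k\}$ otherwise. Every column of the resulting matrix has $n-1$ ones. Two distinct columns share exactly one of these if their pair is similar, and none otherwise. So they differ in $2n-4$ or $2n-2$ places, respectively. Now exchange $0$ and $1$ in each row whose zeroth entry is $1$, which preserves these counts. For rows of zeros and ones, $S_{jk}$ is the number of places where columns $j$ and $k$ differ. It is therefore $2n-2$ on dissimilar pairs and at most $2n-4$ on similar pairs, including those with $j=k$.

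In both cases, let $u=(0,1,\dots,n-1)$. By continuity, we can fix $\varepsilon\in(0,1/n)$ so small that

$$
R_{jk}=\Big(\sum_{i=1}^m r_{jk}(b_i+\varepsilon u)^2\Big)^{1/2} \tag{A.5}
$$

is still strictly larger on every dissimilar pair than on every similar pair. Each vector $b_i+\varepsilon u$ has zeroth entry $0$, and its entries have distinct fractional parts. Applying Lemma 1 to these $m$ vectors gives tensors $\mathcal M_a\in\mathbb R^{m\times d\times n}$ with

$$
a^{-2}\,\mathrm{Dist}_{\mathcal M_a}(v_j,v_k)\to R_{jk}.
$$

Each of the finitely many differences in Eq. (2), divided by $a^2$, thus has a positive limit. All these differences exceed $\Delta_{\rm margin}$ once $a$ is large. □

## B Proof of Theorem 2 (Necessity of the Hypotheses)

**Theorem 2** (restated). *Eq. (2) has no solution 1) for inconsistent labels, or 2) for $d=1$ with $(1,3)$ similar and $(1,2)$ dissimilar.*

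*Proof.* **1).** A pair with both labels makes the left side of Eq. (2) zero. A dissimilar pair $(x,x)$ makes it nonpositive.

**2).** Let $\theta$ be a nonzero measurer line in $\mathbb R$. We claim that $\mathcal T_\theta$ is monotone. Since $\mathcal T_{-\theta}(x)=\mathcal T_\theta(-x)$, we may assume that $\theta(t)\to+\infty$ as $t\to-\infty$. Let $\mu=\inf\theta$, which is attained if it is finite. The value of $\theta$ nearest to $x$ is $\max(x,\mu)$, so the intermediate value theorem gives

$$
\mathcal T_\theta(x)=\min\{t:\theta(t)\le\max(x,\mu)\}. \tag{B.1}
$$

This is nonincreasing in $x$, which proves the claim.

Consequently $\mathcal T_\theta(2)$ lies between $\mathcal T_\theta(1)$ and $\mathcal T_\theta(3)$, and so $\mathrm{Dist}_\theta(1,2)\le \mathrm{Dist}_\theta(1,3)$. Summing squares over the lines gives $\mathrm{Dist}_{\mathcal M}(1,2)\le \mathrm{Dist}_{\mathcal M}(1,3)$ for every $\mathcal M$, which rules out Eq. (2). □
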